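# A Continuum of Independent Necessary Conditions between Pontryagin Type Conditions and the Hamiltonian Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontryagin type conditions for a Lipschitz differential inclusion $F$ with compact convex values can be derived by applying the Hamiltonian inclusion to $(1-\varepsilon)\phi+\varepsilon F$, where $\phi$ is a Carathéodory selection, and letting $\varepsilon\downarrow0$. We determine how much this limit discards. For problems with fixed endtimes and no state constraints, the set of $\varepsilon\in[0,1]$ at which an arc passes the test for every selection is closed, and every closed set occurs, already in $\mathbb R^8$. Passage to the limit is therefore the only implication among these conditions. We also show that replacing selections by all subinclusions with values of dimension at most $k$ does not recover the Hamiltonian inclusion, already in dimension $k+O(\log k)$.

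## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
&\text{Minimize } g(x(\alpha),x(\beta))\text{ over }x\in AC([\alpha,\beta];\mathbb R^n)\text{ such that}\\
&\qquad \dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (x(\alpha),x(\beta))\in S .
\end{aligned}\tag{P}
$$

Fix an arc $z$ that meets the constraints but need not be optimal. Let $B$ be the closed unit ball. We impose the following hypotheses on a tube $\Omega=\{(t,x):t\in[\alpha,\beta],\ |x-z(t)|<w\}$.

(H1) *The values of $F$ are nonempty, compact and convex.*

(H2) *$F$ is measurable in $t$, and $F(t,x)\subset\psi_F(t)B$ with $\psi_F\in L^1$.*

(H3) *$F(t,x')\subset F(t,x)+K_F(t)|x'-x|B$ with $K_F\in L^1$.*

(H4) *$g$ is locally Lipschitz and $S$ is closed.*

Local minimizers are understood in the uniform norm.

Two classical tests can be applied to $z$. One is Clarke's Hamiltonian inclusion [2]. The other, due to Kaskosz and Lojasiewicz [6], combines a maximum condition with the costate inclusion of a selection $\phi$ of $F$. Loewen and Vinter [7] obtained the second from the first. They observed that a minimizer remains a minimizer when $F$ is replaced by

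$$
F_{\phi,\varepsilon}=(1-\varepsilon)\phi+\varepsilon F, \tag{1.1}
$$

and let $\varepsilon\downarrow0$. Rowland and Vinter [12] carried this argument over to free endtimes and state constraints.

The two tests have long been known to be inequivalent; see [6] and [12, Section 1]. Later work extended conditions based on selections to nonconvex problems [13], and established the extended Euler–Lagrange inclusion [5, 8]. For convex velocity sets the latter implies the Hamiltonian inclusion [5, 11]. Accounts of the resulting theory are given in [1, 3].

The proof in [12] produces a necessary condition for each $\varepsilon$, and its theorem retains only the limit. We ask whether the intermediate conditions add anything to the two extreme ones, and how many of them are needed. To our knowledge this has not been examined. Since the selection is arbitrary, one might expect that a change of $\varepsilon$ could be offset by a change of $\phi$.

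It cannot. For every closed set $\Lambda\subset[0,1]$ we construct an arc that passes the test for all selections exactly when $\varepsilon\in\Lambda$. So the conclusions of [7, 12] are strictly improved by retaining the parameter, and a set of parameters gives the whole improvement if and only if it is dense. The gain persists if the extended Euler–Lagrange inclusion for $F$ is added to the two classical tests.

The construction uses a multifunction that is single valued at the tips of a star and set valued at its centre. A subinclusion has no freedom at the tips, so its value at the centre determines how fast it must vary along the arms. A value that is too small forces rapid variation, and so does one that is too large. Either allows a costate to exist. Related ideas occur in selection theory: a Lipschitz selection may need a larger rank than the multifunction [9], and multifunctions are tested on metric trees in [4]. No result from those papers is used.

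We write $\sigma_C$ for the support function of a set $C$, and $H_G(t,x,p)=\sigma_{G(t,x)}(p)$. Clarke's generalized gradient is denoted by $\partial$, his directional derivative by $Y^\circ$, and his normal cone by $N_S$. The gradient $\partial H_G$ is taken in $(x,p)$, and $\partial_xH_G$ in $x$ alone. The limiting normal cone is $N^L$.

## 2. The Intermediate Conditions

**Definition 2.1.** An *auxiliary inclusion* is a multifunction $G$ on $\Omega$ that obeys (H1)–(H3), with its own Lipschitz rank, and satisfies
$$G(t,x)\subset F(t,x),\qquad \dot z(t)\in G(t,z(t))\ \text{ a.e.}$$
A single valued auxiliary inclusion is called a *Carathéodory selection*.

**Definition 2.2.** The arc $z$ is a *$G$-extremal* if there are $\lambda\ge0$ and an absolutely continuous $p$, not both zero, such that

$$(-\dot p(t),\dot z(t))\in\partial H_G(t,z(t),p(t))\quad\text{a.e.},\tag{2.1}$$

$$\langle p(t),\dot z(t)\rangle=H_F(t,z(t),p(t))\quad\text{a.e.},\tag{2.2}$$

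$$(p(\alpha),-p(\beta))\in\lambda\,\partial g(z(\alpha),z(\beta))+N_S(z(\alpha),z(\beta)).\tag{2.3}$$

It is a *strong $G$-extremal* if these hold with $\lambda=1$ and the same $p$ satisfies the extended Euler–Lagrange inclusion

$$\dot p(t)\in\operatorname{co}\{\xi:(\xi,p(t))\in N^L_{\operatorname{Gr}G(t,\cdot)}(z(t),\dot z(t))\}\quad\text{a.e.}\tag{2.4}$$

For $G=F$, (2.1)–(2.3) are the Hamiltonian inclusion conditions. For $G=\{\phi\}$, (2.1) reduces to $-\dot p\in\langle p,\partial_x\phi(t,z)\rangle$, and we have the Pontryagin type conditions in the form [12, (1.3)]. The two are joined by the family of tests

$$z\text{ is an }F_{\phi,\varepsilon}\text{-extremal for every Carathéodory selection }\phi. \tag{$\mathrm T_\varepsilon$}$$

The next statement is what the argument of [7, 12] yields.

**Proposition 2.1.** *Assume* (H1)–(H4).

(i) *The set of $\varepsilon\in[0,1]$ for which $(\mathrm T_\varepsilon)$ holds is closed.*

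(ii) *A local minimizer is a $G$-extremal for every auxiliary inclusion $G$. In particular, it satisfies every $(\mathrm T_\varepsilon)$.*

Our examples have a special form. Call (P) *elementary* if it is the problem of minimizing the first coordinate of $x(1)$ over trajectories on $[0,1]$ with $x(0)=0$, if $z\equiv0$, if $\psi_F$ and $K_F$ are constants, and if $F=\{0\}$ for $t\notin[\frac14,\frac34]$.

**Theorem 2.2.** *For every closed set $\Lambda\subset[0,1]$ there are an elementary problem in $\mathbb R^8$, whose velocity sets are polytopes, and a Carathéodory selection $\phi_0$ with the following properties.*

(i) *For every Carathéodory selection $\phi$ and every $\varepsilon\in\Lambda$, the arc $z$ is a strong $F_{\phi,\varepsilon}$-extremal. The same holds if $\varepsilon$ is a measurable function of $t$ with values in $\Lambda$.*

(ii) *For every $\varepsilon\in[0,1]\setminus\Lambda$, the arc $z$ is not an $F_{\phi_0,\varepsilon}$-extremal.*

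**Corollary 2.3.** *Let $E\subset[0,1]$ and $\varepsilon_0\in[0,1]$. The conditions $(\mathrm T_\varepsilon)$, $\varepsilon\in E$, imply $(\mathrm T_{\varepsilon_0})$ for all problems* (P) *satisfying* (H1)–(H4) *if and only if $\varepsilon_0\in\overline E$.*

This follows from Proposition 2.1(i) and from Theorem 2.2 with $\Lambda=\overline E$.

For example, take $\Lambda=[0,1]\setminus(0.49,0.51)$. The resulting arc satisfies the Hamiltonian inclusion, the extended Euler–Lagrange inclusion with the maximum condition, and the Pontryagin type conditions for every selection, all in normal form. Yet $(\mathrm T_{1/2})$ shows that it is not optimal.

One can also try to strengthen the Pontryagin type conditions by replacing $\phi$ with an auxiliary inclusion whose values are simple sets, such as segments or ellipsoids. No closed, scale invariant restriction of this kind recovers the Hamiltonian inclusion.

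**Theorem 2.4.**

(i) *Let $m\ge2$, and let $\mathcal C$ be a proper subfamily of the nonempty compact convex subsets of $\mathbb R^m$. Suppose that $\mathcal C$ is closed in the Hausdorff metric and invariant under multiplication by positive scalars. Then there is an elementary problem in some $\mathbb R^n$, $n>m$, in which $z$ is not an $F$-extremal, although it is a strong $G$-extremal for every auxiliary inclusion $G$ whose values, projected onto the last $m$ coordinates, belong to $\mathcal C$.*

(ii) *Let $k\ge1$ and $n=k+5+\lceil\log_2(k+2)\rceil$. There is an elementary problem in $\mathbb R^n$ in which $z$ is not an $F$-extremal, although it is a strong $G$-extremal for every auxiliary inclusion $G$ with values of dimension at most $k$.*

Part (ii) covers the convex hull of any $k+1$ selections.

In an elementary problem all Hamiltonians vanish near the endtimes. The examples are therefore unaffected if the endtimes are made free as in [12], since the essential value conditions there hold with both constants zero. The cost is linear and the endpoint set is a subspace, so the choice of normal cone in (2.3) is also immaterial.

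The selection $\phi_0$ must in general be nonsmooth. Indeed, let $\phi(t,\cdot)$ be $C^1$ and let $p$ satisfy the Pontryagin type conditions for $\phi$. The function $H_{F_{\phi,\varepsilon}}-H_{\{\phi\}}$ is nonnegative and vanishes at $(z(t),p(t))$, so its generalized gradient there contains zero. The same $p$ then serves for every $\varepsilon$. We do not claim that the dimension $8$ is minimal.

## 3. Proofs of the Results

We use the following theorem of Clarke [2, Chapter 3]. It is also the case of [12, Theorem 3.1] with fixed endtimes and no state constraint.

**Theorem 3.1.** *Under* (H1)–(H4), *a local minimizer for* (P) *satisfies* (2.1)–(2.3) *with $G=F$, for some $\lambda\ge0$ and $p$ not both zero.*

*Proof of Proposition 2.1.* Fix an auxiliary inclusion $G$. By convexity, $G_\varepsilon=(1-\varepsilon)G+\varepsilon F$ is also one. Suppose that $\varepsilon_i\to\varepsilon$ and that $z$ is a $G_{\varepsilon_i}$-extremal, with multipliers normalized by $\lambda_i+\|p_i\|_\infty=1$. Since
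$$H_{G_{\varepsilon_i}}-H_{G_\varepsilon}=(\varepsilon_i-\varepsilon)(H_F-H_G),$$
there is $\kappa\in L^1$, independent of $i$, with
$$(-\dot p_i,\dot z)\in\partial H_{G_\varepsilon}(t,z,p_i)+|\varepsilon_i-\varepsilon|\kappa(t)B\quad\text{a.e.}$$
By the compactness theorem for trajectories [2, Theorem 3.1.7], a subsequence of $(\lambda_i,p_i)$ converges uniformly to a pair satisfying (2.1) for $G_\varepsilon$. The normalization, (2.2) and (2.3) pass to the limit. So the set of $\varepsilon$ for which $z$ is a $G_\varepsilon$-extremal is closed. Intersecting these sets over all selections gives (i).

A local minimizer remains one when $F$ is replaced by $G_\varepsilon$. Theorem 3.1 then gives (2.1) for $G_\varepsilon$, (2.3), and
$$\langle p,\dot z\rangle=(1-\varepsilon)H_G(t,z,p)+\varepsilon H_F(t,z,p).$$
Both Hamiltonians are at least $\langle p,\dot z\rangle$, so (2.2) holds when $\varepsilon>0$. Closedness gives the case $\varepsilon=0$, which is (ii). ∎

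The costates constructed below are checked by means of the following lemma.

**Lemma 3.2.** *Let $G$ be an auxiliary inclusion for an elementary problem. Fix $t$ with $0\in G(t,0)$, and let $p,\zeta\in\mathbb R^n$. Suppose that either*

(a) *$F(t,0)=\{0\}$ and $\zeta\in\partial_xH_G(t,0,p)$, or*

(b) *$F(t,\cdot)$ is constant, $H_F(t,0,p)=0$ and $\zeta=0$.*

*Then* (2.1), (2.2) *and* (2.4) *hold at $t$ with $p(t)=p$ and $-\dot p(t)=\zeta$.*

*Proof.* We suppress $t$. Condition (2.2) is immediate in both cases.

In case (a), $\zeta$ is the $x$-component of an element of $\partial H_G(0,p)$ by [2, Proposition 2.3.16]. The other component is zero, because $H_G(x,\cdot)$ has Lipschitz rank $O(|x|)$. This gives (2.1).

Now suppose that $H_G(\cdot,p)$ has a gradient $\zeta'$ at $x$, and let $v\in G(x)$ maximize $\langle p,\cdot\rangle$. For $v'\in G(x')$,
$$\langle p,v'-v\rangle-\langle\zeta',x'-x\rangle\le o(|x'-x|).$$
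So $(-\zeta',p)$ is a Fréchet normal to $\operatorname{Gr}G$ at $(x,v)$. As $x\to0$ we have $v\to0$. Since $\zeta$ is a convex combination of limits of such gradients, (2.4) follows.

In case (b), $H_G(x,p)\le0\le H_G(0,p')$ for all $x,p'$. The first inequality shows that $(0,p)$ is a Fréchet normal to $\operatorname{Gr}G$ at $(0,0)$, which gives (2.4). Together the inequalities give
$$H_G(0,p+\rho q')-H_G(-\rho q,p)\ge0$$
for all $q,q'$ and small $\rho>0$. Hence $H_G^\circ((0,p);\cdot)\ge0$, which is (2.1). ∎

### *The Blocks*

A block is built from the following data:

- a finite set $V$ of at least two unit vectors in $\mathbb R^m$, with $\gamma:=\max_{\nu\ne\nu'}|\langle\nu,\nu'\rangle|<1$;
- a nonempty compact convex set $D\subset RB$ in $\mathbb R^m$, where $R\ge1$;
- numbers $a(\nu)\in[-R,R]$ for $\nu\in V$, and a tolerance $\delta>0$.

Put
$$d=1+\lceil\log_2|V|\rceil,\qquad L=\frac{4R}{1-\gamma},\qquad K=L+3R,\qquad n=m+d+3 .$$
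Write the state and costate as
$$x=(c,r,\tau,u,y),\qquad p=(p_c,p_r,p_\tau,p_u,p_y)$$
in $\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R^m$. We identify $\mathbb R^d$ and $\mathbb R^m$ with the $u$- and $y$-subspaces. The coordinate vectors are $e_c,e_r,e_\tau,e_{u_k}$.

Since $2^{d-1}\ge|V|$, there is a map $s\mapsto\nu_s$ of $\{-1,1\}^d$ onto $V$ with $\nu_{-s}=\nu_s$. Define
$$\theta_s(x)=\max\{0,\min\{\tau,s_1u_1,\dots,s_du_d\}\},$$
$$\omega(x)=\tau^+-\sum_s\theta_s(x),\qquad f(x)=\sum_s\theta_s(x)\,\bigl(Ls_1+a(\nu_s)\bigr)\nu_s .$$
On the closed orthant $\{s_ku_k\ge0\text{ for all }k\}$, every $\theta_{s'}$ with $s'\neq s$ vanishes. In particular $\omega\ge0$. For a nonempty compact convex set $C\subset D$ let
$$\Gamma_C(x)=f(x)+\omega(x)C .$$

The multifunction $\Gamma_D$ is positively homogeneous. Working on each orthant, we find that

$$\Gamma_D(x+q)\subset\Gamma_D(x)+\|q\|B,\qquad\text{where }\ \|q\|:=K(|q_\tau|+|q_u|_1).\tag{3.1}$$

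The seminorm $\|\cdot\|$ is the support function of the box
$$Z=\{\zeta:\ |\zeta_\tau|\le K,\ |\zeta_u|_\infty\le K,\ \zeta_c=\zeta_r=0,\ \zeta_y=0\}.$$
The star mentioned in the introduction has centre $e_\tau$ and tips $e_\tau\pm s$. If $s_1=1$, then

$$\Gamma_D(e_\tau)=D,\qquad\Gamma_D(e_\tau\pm s)=\{(a(\nu_s)\pm L)\nu_s\}.\tag{3.2}$$

A *block* is a time interval divided into $d+5$ consecutive stages of equal length $\ell\le1$. Put $\mu=\ell/(dK)$ and define two polyhedral cones,
$$Q_1=\text{the convex cone generated by }\{-e_c+\mu\nu:\nu\in V\},$$
$$Q_2=\{p:\ p_r+\mu\ell^2(L+\delta)\,p_c\ge0\}.$$
Writing $Q^\circ$ for the polar cone, define $F$ on the stages, in order, as follows.

| Stage | $F(t,x)$ |
|---|---|
| entry | $\{(\lvert r\rvert+\lvert\tau\rvert+\lvert u\rvert_1+\lvert y\rvert_1)\,e_c\}$ |
| first gate | $Q_1^\circ\cap[-1,1]^n$ |
| probe | $\Gamma_D(x)$ |
| transfer $k$, for $k=1,\dots,d$ | $\{\lvert r\rvert\,e_{u_k}\}$ |
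| second gate | $Q_2^\circ\cap[-1,1]^n$ |
| exit | as on entry |

By the bipolar theorem, (2.2) on the $i$th gate says exactly that $p(t)\in Q_i$.

Place finitely or countably many blocks, all with the same $V$, $D$ and $R$, on disjoint subintervals of $[\frac14,\frac34]$. Put $F=\{0\}$ at all other times. This defines an elementary problem satisfying (H1)–(H4), and (2.3) reduces to $p(1)=-\lambda e_c$. The next two lemmas concern such a problem.

### *Exclusion of the Arc*

**Lemma 3.3.** *Let $G$ be an auxiliary inclusion that does not depend on $c$. Suppose that $G=\Gamma_C$ on the probe stage of some block, where*
$$\delta':=\max_{\nu\in V}|\sigma_C(\nu)-a(\nu)|<\delta .$$
*Then $z$ is not a $G$-extremal.*

*Proof.* On the probe stage,
$$H_G=\sigma_C(p_y)\tau^++\sum_sA_s(p_y)\theta_s(x),\qquad A_s(\eta):=(Ls_1+a(\nu_s))\langle\eta,\nu_s\rangle-\sigma_C(\eta).$$
We claim that

$$|A_s(\eta)|\le L+\delta'\qquad\text{for }\eta\in\operatorname{co}V.\tag{3.3}$$

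Let $\nu=\nu_s$, and let $1-b$ be the weight of $\nu$ in a convex combination representing $\eta$. Then
$$|\langle\eta,\nu\rangle|\le1-(1-\gamma)b,\qquad|\eta-\nu|\le2b .$$
Write
$$A_s(\eta)=Ls_1\langle\eta,\nu\rangle+\bigl(a(\nu)-\sigma_C(\nu)\bigr)\langle\eta,\nu\rangle+\bigl(\sigma_C(\nu)\langle\eta,\nu\rangle-\sigma_C(\eta)\bigr).$$
The first term is at most $L-4Rb$ in absolute value, the second at most $\delta'$, and the third at most $2R|\eta-\nu|\le4Rb$. This proves (3.3).

As a function of $u$, the Hamiltonian has Lipschitz rank $\max_s|A_s(p_y)|$ for the norm $|\cdot|_\infty$ on each orthant, and hence on $\mathbb R^d$. It does not depend on $c$, $r$ or $y$. The functions $A_s$ are continuous, so on the probe stage (2.1) implies

$$\dot p_c=\dot p_r=0,\qquad \dot p_y=0,\qquad|\dot p_u|_1\le\max_s|A_s(p_y)| .\tag{3.4}$$

Suppose that multipliers $(\lambda,p)$ exist. If $\lambda=0$, then $p(1)=0$, and $|\dot p|\le K_G|p|$ forces $p\equiv0$. So we may take $\lambda=1$. Since $G$ does not depend on $c$, we have $p_c\equiv-1$.

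By continuity, $p\in Q_1$ at the start of the probe stage. There $p_r=0$, $p_u=0$ and $p_y\in\mu\operatorname{co}V$. By (3.3), (3.4) and the homogeneity of $A_s$, the stage ends with
$$p_r=0,\qquad|p_u|_1\le\mu\ell(L+\delta').$$
On transfer stage $k$ we have $H_G=p_{u_k}|r|$. Only $p_r$ can change, and $|\dot p_r|\le|p_{u_k}|$. The second gate is therefore reached with
$$p_r\le\mu\ell^2(L+\delta')<\mu\ell^2(L+\delta).$$
This contradicts $p\in Q_2$. ∎

### *Construction of Costates*

Let $G$ be any auxiliary inclusion, and let $t$ belong to a probe stage. A *profile* of $G$ at $t$ is a Hausdorff limit of the sets $\rho_i^{-1}G(t,\rho_ie_\tau)$ along a sequence $\rho_i\downarrow0$. By (3.2) these sets lie in $D$. Profiles therefore exist, and they are nonempty compact convex subsets of $D$.

**Lemma 3.4.** *Suppose that, for almost every $t$ in the probe stage of each block, $G$ has a profile $C_t$ with*

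$$\frac1{|V|}\sum_{\nu\in V}|\sigma_{C_t}(\nu)-a(\nu)|\ge\delta,\tag{3.5}$$

*where $a$ and $\delta$ are the data of that block. Then $z$ is a strong $G$-extremal.*

*Proof.* Fix a block. For each $\nu\in V$ choose a sign vector $s(\nu)$ with $\nu_{s(\nu)}=\nu$ and first coordinate $1$. On the probe stage put $Y_\nu(t,x)=\sigma_{G(t,x)}(\nu)$.

*Step 1: a bounded generalized gradient with large slope.* Fix $t$ and $\nu$, and write $Y=Y_\nu(t,\cdot)$ and $s=s(\nu)$. Since $G\subset\Gamma_D$, (3.1) and (3.2) give
$$\bigl|\rho^{-1}Y(\rho(e_\tau\pm(s+q)))-(a(\nu)\pm L)\bigr|\le\|q\|$$
for every $q\in\mathbb R^n$ and all small $\rho>0$. Along the sequence defining $C_t$, we also have $\rho_i^{-1}Y(\rho_ie_\tau)\to\sigma_{C_t}(\nu)$.

Take difference quotients of $Y$ in the direction $s+q$, with step $\rho_i$. The base points $\rho_ie_\tau$ give
$$Y^\circ(0;s+q)\ge L+a(\nu)-\sigma_{C_t}(\nu)-\|q\|.$$
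The base points $\rho_i(e_\tau-s-q)$ give
$$Y^\circ(0;s+q)\ge L-a(\nu)+\sigma_{C_t}(\nu)-\|q\|.$$
Hence, for every $q$,
$$\max_{\zeta\in\partial Y(0),\ \zeta'\in Z}\bigl\{\langle\zeta,s\rangle+\langle\zeta-\zeta',q\rangle\bigr\}\ge L+|\sigma_{C_t}(\nu)-a(\nu)| .$$

The expression in braces is affine in $(\zeta,\zeta')$ and in $q$, and the maximum is over a compact convex set. By the minimax theorem [10, Corollary 37.3.2], a single pair $(\zeta,\zeta')$ satisfies the inequality for all $q$. This forces $\zeta=\zeta'$. We have found

$$\zeta\in\partial Y(0)\cap Z\quad\text{with}\quad\langle\zeta,s\rangle\ge L+|\sigma_{C_t}(\nu)-a(\nu)| .\tag{3.6}$$

Membership of $Z$ holds however large the Lipschitz rank of $G$ is, and even if $G$ depends on $c$, $r$ and $y$.

*Step 2: one direction for the whole stage.* The multifunction $t\mapsto\partial_xY_\nu(t,0)$ is measurable, since its support function is an upper limit of difference quotients that can be taken over rational points and steps. Its intersection with $Z$ is measurable, compact valued and almost everywhere nonempty. Choose a measurable selection $\zeta_\nu(t)$ of this intersection that maximizes $\langle\cdot,s(\nu)\rangle$.

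By (3.5) and (3.6), the average over $\nu$ of $\langle\zeta_\nu(t),s(\nu)\rangle$ is at least $L+\delta$ for almost every $t$. So some $\nu\in V$ satisfies

$$\int_{\text{probe}}\langle\zeta_\nu(t),s(\nu)\rangle\,dt\ge\ell(L+\delta).\tag{3.7}$$

*Step 3: the costate.* Start the block with $p=-e_c$, and keep $p_c=-1$ throughout. On the entry, transfer and exit stages $G=F$, because $F$ is single valued there.

On entry, $\partial_xH_G(t,0,p)=\{0\}\times[-1,1]^{n-1}$. Since $\mu\le\ell$, we can move $p$ linearly to $-e_c+\mu\nu$. This point lies in $Q_1$, and we hold $p$ there on the first gate.

On the probe stage put $-\dot p=\mu\zeta_\nu(t)$. Because $\zeta_\nu(t)\in Z$, the components $p_c$, $p_r$ and $p_y$ stay constant. Thus $H_G(t,\cdot,p(t))=\mu Y_\nu(t,\cdot)$, and $-\dot p\in\partial_xH_G(t,0,p)$. By (3.7), the stage ends with
$$|p_u|_1\ge\mu\ell(L+\delta),\qquad|p_u|_\infty\le\mu\ell K,\qquad|p_\tau|\le\mu\ell K .$$

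On transfer stage $k$ put $\dot p=|p_{u_k}|e_r$. Again $-\dot p\in\partial_xH_G(t,0,p)$. After the last transfer $p_r=\ell|p_u|_1$, so
$$\mu\ell^2(L+\delta)\le p_r\le d\mu\ell^2K .$$
Hence $p\in Q_2$, and we hold $p$ constant on the second gate.

By the choice of $\mu$, every coordinate other than $p_c$ now has absolute value at most $\ell$. On exit we can therefore return $p$ linearly to $-e_c$.

Do this on every block, and put $p=-e_c$ elsewhere. Each coordinate of $\dot p$ is bounded by $1$ on the blocks, and $p=-e_c$ at their ends. So $p$ is Lipschitz on $[0,1]$, with $\dot p=0$ almost everywhere off the blocks. It satisfies (2.3) with $\lambda=1$. Lemma 3.2(b) applies on the gates, and Lemma 3.2(a) at almost all other times. ∎

### *Conclusion of the Proofs*

*Proof of Theorem 2.2.* Let $m=2$, and let $V$ consist of three unit vectors with sum zero. Put
$$D=\{v:\langle\nu,v\rangle\le1\text{ for all }\nu\in V\}.$$
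This triangle contains $0$ and has $\sigma_D=1$ on $V$. We have $R=2$, $\gamma=\frac12$, $d=3$ and $n=8$.

Choose at most countably many $a_j\in[0,1]$ and $\delta_j>0$ such that
$$[0,1]\setminus\Lambda=[0,1]\cap\bigcup_j(a_j-\delta_j,\,a_j+\delta_j).$$
For each $j$ use one block, with $a(\nu)\equiv a_j$ and $\delta=\delta_j$. All the velocity sets are polytopes.

For (i), let $G=F_{\phi,\varepsilon}$ with $\varepsilon(t)\in\Lambda$. Every profile has the form
$$C_t=(1-\varepsilon(t))v+\varepsilon(t)D,\qquad v\in D.$$
The vectors of $V$ sum to zero, so the average of $\sigma_{C_t}$ over $V$ is $\varepsilon(t)$, whatever $v$ is. On block $j$ the left side of (3.5) is therefore at least $|\varepsilon(t)-a_j|\ge\delta_j$. Lemma 3.4 applies.

For (ii), let $\phi_0$ be $f$ on each probe stage, $0$ on the gates, and the unique element of $F$ elsewhere. Then $F_{\phi_0,\varepsilon}$ does not depend on $c$, and it equals $\Gamma_{\varepsilon D}$ on each probe stage. Also $\sigma_{\varepsilon D}=\varepsilon$ on $V$. If $\varepsilon\notin\Lambda$, then $|\varepsilon-a_j|<\delta_j$ for some $j$, and Lemma 3.3 applies. ∎

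*Proof of Theorem 2.4.* For (i), choose a nonempty compact convex set $D\notin\mathcal C$. The family $\mathcal C_D$ of members of $\mathcal C$ contained in $D$ is compact in the Hausdorff metric.

Take a dense sequence of pairwise nonparallel unit vectors in $\mathbb R^m$. For each $C\in\mathcal C_D$, some vector $\nu$ of the sequence satisfies $\sigma_C(\nu)<\sigma_D(\nu)$. By compactness there are a finite initial segment $V$, with at least two elements, and $\delta>0$ such that

$$\frac1{|V|}\sum_{\nu\in V}\bigl(\sigma_D(\nu)-\sigma_C(\nu)\bigr)\ge\delta\qquad\text{for all }C\in\mathcal C_D.\tag{3.8}$$

Use a single block with $a(\nu)=\sigma_D(\nu)$. Lemma 3.3 with $C=D$ shows that $z$ is not an $F$-extremal. If the projected values of $G$ belong to $\mathcal C$, then its profiles belong to $\mathcal C_D$, and Lemma 3.4 applies.

For (ii), take $m=k+1$, and let $\mathcal C$ consist of the sets of dimension at most $k$. Let $V$ be the $k+2$ vertices of a regular simplex inscribed in the unit sphere, and let $D=\operatorname{co}V$. Then $\gamma=1/m<1$.

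For a compact convex $C\subset D$ and $\nu\in V$, the equality $\sigma_C(\nu)=\sigma_D(\nu)$ forces $\nu\in C$. A member of $\mathcal C_D$ cannot contain all the vertices, so (3.8) holds for this $V$ and some $\delta>0$, again by compactness. The preceding argument now applies, with
$$n=m+d+3=k+5+\lceil\log_2(k+2)\rceil .\qquad∎$$
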